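\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mK}{\mathbf K}
\newcommand{\mX}{\mathbf X}
\newcommand{\fs}{\mathbf s}
\newcommand{\weak}{\xrightarrow{\mathcal D}}

\title[Block-matrices and mixtures of semicircle laws]{When is the spectral law of a Hermitian block-matrix a finite mixture of centered semicircle laws?}
\author{Claude}
\date{Autonomous unpublished manuscript}

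\begin{document}

\begin{abstract}
Oraby found that a circulant array of large Wigner blocks has a mixture of two semicircle laws as its limiting spectral measure. We show that a block-structure gives a finite mixture of centered semicircle laws of positive variances exactly when its variance matrix is invertible and commutes with the pattern of every letter. The proof rests on a dimension-free inequality that bounds the commutators by one linear statistic of the spectral law. The criterion extends to mixing measures of mass $o(\eps^2)$ on $[0,\eps]$, and it fails for $O(\eps^2)$. An asymptotic version holds for real symmetric matrices with centered, finitely dependent entries whose squares are uniformly integrable. It implies that no stationary field of this kind produces Oraby's two-component laws.
\end{abstract}

\maketitle

\section{Preliminaries and main results}\label{sec1}

We write $\tr$ for the normalized trace on the algebra $\calM_k(\mathbb C)$ of $k\times k$ matrices, and we put $\langle X,Y\rangle=\tr(X^*Y)$ and $\|X\|_2^2=\langle X,X\rangle$. The operator norm is $\|X\|$. For Hermitian $X$, the empirical measure of the eigenvalues is $\mu_X$. Weak convergence is denoted by $\weak$. For $v>0$,
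$$\gamma_v(dx)=\frac1{2\pi v}\sqrt{(4v-x^2)_+}\,dx$$
is the centered semicircle law of variance $v$, and $\gamma_0=\delta_0$.

\begin{defn}
For a probability measure $\nu$ on $[0,\infty)$, the mixture of semicircle laws directed by $\nu$ is $\Gamma_\nu=\int\gamma_v\,\nu(dv)$. We call $\nu$ \emph{thin} if $\nu([0,\eps])=o(\eps^2)$ as $\eps\downarrow0$.
\end{defn}

In particular, $\nu$ is thin if its support is a finite subset of $(0,\infty)$.

\begin{defn}
Let $\mA=(A_1,\dots,A_h)$ be a tuple of Hermitian $k\times k$ matrices. Let $\fs_1,\dots,\fs_h$ be free standard semicircular variables in a tracial $C^*$-probability space $(\mathcal A,\tau)$. The \emph{spectral law} $\mu_\mA$ is the distribution of $S=\sum_aA_a\otimes\fs_a$ under $\tr\otimes\tau$. The \emph{variance matrix} and the \emph{defect} of $\mA$ are
$$D=\sum_aA_a^2,\qquad \Delta(\mA)=\sum_a\|DA_a-A_aD\|_2^2 .$$
We also put $\sigma=\|D\|^{1/2}$.
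\end{defn}

A \emph{block-structure} $\bB=(B_{ij})$ is a symmetric $k\times k$ array of letters. We identify it with the tuple in which $A_a$ is the $0$--$1$ matrix marking the positions of the letter $a$. Oraby \cite[Theorem 1]{Oraby} replaced the letters by independent $n\times n$ Wigner matrices of variance one, with finite fourth moments off the diagonal and finite second moments on it. He proved that the spectral measure of the resulting matrix converges almost surely to $\mu_\bB$ as $n\to\infty$. The variance matrix of a block-structure counts the coincidences between its rows:
\begin{equation}\label{coincide}
D_{ij}=\#\{l: B_{il}=B_{jl}\}.
\end{equation}

For the symmetric circulant structure with $k\ge3$, Oraby found that $\mu_\bB$ is a mixture of two semicircle laws \cite[Proposition 1]{Oraby}. We ask which other structures have such a law. The answer can be read from \eqref{coincide}. It can also be read from the function
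$$Q_\mu(t)=\int\frac{\mu(dx)}{(t+ix)^4},\qquad t>0,$$
which is real when $\mu$ is symmetric.

\begin{thm}[\textbf{Classification Theorem}]\label{T1}
For a block-structure, and more generally for any tuple $\mA$ of Hermitian matrices, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu_\mA$ is a finite mixture of centered semicircle laws of positive variances.
\item[(ii)] $\mu_\mA=\Gamma_\nu$ for some thin $\nu$.
\item[(iii)] $\liminf_{t\downarrow0}Q_{\mu_\mA}(t)=0$.
\item[(iv)] $D$ is invertible and commutes with every $A_a$.
\end{enumerate}
In that case the mixing measure is $\mu_D$.
\end{thm}

Thus every such mixture comes from a splitting of the matrix along the eigenspaces of $D$, with one summand for each semicircle law. The main step of the proof is the following inequality.

\begin{thm}[\textbf{Commutator Inequality}]\label{T2}
There is an absolute constant $C$ such that, for every tuple $\mA$ of Hermitian matrices and every $t>0$,
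$$\Delta(\mA)\le C\,(\sigma+t)^{10}\,Q_{\mu_\mA}(t).$$
\end{thm}

Since $C$ depends neither on $k$ nor on $h$, the classification persists when the structure grows.

\begin{thm}\label{T3}
Let $\mA_n$ be tuples of Hermitian matrices, of any sizes, whose variance matrices satisfy $\sup_n\|D_n\|<\infty$. Let $\nu$ be thin. Then $\mu_{\mA_n}\weak\Gamma_\nu$ if and only if $\Delta(\mA_n)\to0$ and $\mu_{D_n}\weak\nu$.
\end{thm}

The assumption on $\nu$ is sharp, already for a single block-structure.

\begin{prop}\label{sharp}
There are block-structures $\bB$ and $\bB'$, both of positive defect, such that
\begin{enumerate}
\item[(a)] $\mu_\bB=\Gamma_\nu$ with $\nu([0,\eps])=O(\eps^2)$;
\item[(b)] $\mu_{\bB'}$ is a finite mixture of $\delta_0$ and centered semicircle laws.
\end{enumerate}
\end{prop}

These four results are proved in Section \ref{sec2}. Condition (iv) does not require the matrices $A_a$ to commute with each other, as they do for a circulant. Every finite group gives an example.

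\begin{prop}\label{group}
Let $\mathsf G$ be a group of order $k$ in which $x^2=e$ has $r$ solutions. Let $\bB$ have the letter $\{g^{-1}g',g'^{-1}g\}$ at position $(g,g')$. Then
$$\mu_\bB=\sum_\chi\frac{d_\chi^2}{k}\;\gamma_{k-r+k\iota_\chi/d_\chi},$$
where $\chi$ runs over the irreducible characters, $d_\chi$ is the degree, and $\iota_\chi=\frac1k\sum_x\chi(x^2)$ is the Frobenius--Schur indicator.
\end{prop}

\begin{proof}
For $g\ne g'$, rows $g$ and $g'$ agree in column $l$ exactly when $(g^{-1}l)^2=g^{-1}g'$. So $D$ is the image of the central element $(k-r)e+\sum_xx^2$ in the regular representation, and each $A_a$ is the image of an element of the group algebra. The letter $\{e\}$ gives $D\ge I$. The central element acts on the $\chi$-isotypic subspace, of dimension $d_\chi^2$, as the scalar $k-r+k\iota_\chi/d_\chi$. Now apply Theorem \ref{T1}.
\end{proof}

For a cyclic group, dividing the variances by $k$ gives Oraby's formula.

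The case of a single semicircle law is well understood. Nica, Shlyakhtenko and Speicher \cite{NSS} showed that an operator-valued semicircular element has the semicircle law exactly when its variance is scalar. For independent entries the corresponding condition is that the row sums of the variances be asymptotically constant; see G\"otze, Naumov and Tikhomirov \cite{GNT} for sufficiency, and Chin \cite{Chin} for a characterization under weaker moment assumptions than we use below. Catalano, Fleermann and Kirsch \cite{CFK} gave a criterion of the same kind for band matrices with correlated entries. In our setting, necessity for one semicircle law follows from the first two of the identities
$$\int x^2d\mu_\mA=\tr D,\qquad\int x^4d\mu_\mA=2\tr D^2,\qquad\int x^6d\mu_\mA=5\tr D^3-\tfrac32\Delta(\mA).$$
The third would settle the case of mixtures if the mixing measure were known to be $\mu_D$. By Proposition \ref{sharp} this can be false, so we work at the origin of the spectrum instead of using moments. The results on mixtures that we know of go in the direct sense: for instance, Banna and C\'ebron \cite{BC} revisited the convergence to Oraby's law. We know of no earlier converse, even for two semicircle laws and independent entries.

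Oraby used his law to show that Wigner's theorem can fail for finitely dependent entries. Theorem \ref{T3} tells us which finitely dependent matrices have such a limit. A family $\{X_{ij}:i\le j\}$ is \emph{$m$-dependent} if any two subfamilies are independent whenever their index sets are at distance greater than $m$ in the maximum norm.

\begin{cor}\label{dep}
Fix $m\ge0$. Let $\mX_n=n^{-1/2}(X_{ij})_{i,j=1}^n$ be real symmetric random matrices whose entries, which may depend on $n$, are centered and $m$-dependent on $\{i\le j\}$. Assume that the $X_{ij}^2$ are uniformly integrable over $i,j,n$. Put $D_n=E(\mX_n^2)$ and let $\nu$ be thin. Then $E\mu_{\mX_n}\weak\Gamma_\nu$ if and only if
$$E\|D_n\mX_n-\mX_nD_n\|_2^2\to0\qquad\text{and}\qquad\mu_{D_n}\weak\nu .$$
\end{cor}

For independent entries $D_n$ is diagonal, with entries $d_i=\frac1n\sum_jEX_{ij}^2$, and the first condition reads $n^{-2}\sum_{i,j}(d_i-d_j)^2EX_{ij}^2\to0$. Let $v_1,\dots,v_r>0$ be distinct, and assign each index $i$ to the $v_l$ nearest to $d_i$. We see that the limit is $\sum_lp_l\gamma_{v_l}$ exactly when the indices can be divided into classes $I_1,\dots,I_r$ with
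$$\frac{|I_l|}n\to p_l,\qquad\frac1n\sum_{i\in I_l}(d_i-v_l)^2\to0,\qquad\frac1{n^2}\sum_{i\in I_l,\,j\notin I_l}EX_{ij}^2\to0 .$$
So the limiting spectrum alone forces the matrix to be asymptotically block diagonal.

Oraby pointed out that his dependent example is not stationary. The next corollary shows that no example with the same limit can be.

\begin{cor}\label{stat}
In Corollary \ref{dep}, suppose that the entries come from one field $\{X_{ij}:1\le i\le j\}$ whose covariances depend only on the difference of the positions. If $E\mu_{\mX_n}\weak\Gamma_\nu$ with $\nu$ thin, then $\nu$ is a point mass. This applies to every real, centered, strictly stationary $m$-dependent field of finite variance.
\end{cor}

\section{Proofs}\label{sec2}

We first recall some facts from operator-valued free probability; see \cite[Chapter 9]{MS} and \cite{HRS}. Put $\eta(X)=\sum_aA_aXA_a$. The odd powers of $S$ are annihilated by $\id\otimes\tau$, and the matrices $W_s=(\id\otimes\tau)(S^{2s})$ satisfy
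\begin{equation}\label{rec}
W_0=I,\qquad W_s=\sum_{j=0}^{s-1}\eta(W_j)\,W_{s-1-j}.
\end{equation}
Hence $\|W_s\|\le C_s\sigma^{2s}$, where $C_s$ is the Catalan number, and $\mu_\mA$ is a symmetric measure on $[-2\sigma,2\sigma]$. For $\im z>0$, the matrix $G(z)=(\id\otimes\tau)((z-S)^{-1})$ is the unique solution with negative definite imaginary part of
\begin{equation}\label{dyson}
G^{-1}=zI-\eta(G).
\end{equation}
In particular, for $t>0$, the matrix $M(t)=iG(it)=(\id\otimes\tau)(t(t^2+S^2)^{-1})$ is real analytic in $t$ and is the unique positive definite solution of the first equation in
\begin{equation}\label{M}
M(t)^{-1}=tI+\eta(M(t)),\qquad \tr M(t)=\int\frac{\mu_\mA(dx)}{t+ix}.
\end{equation}
For $\gamma_v$ with $v>0$ the last integral is $(\sqrt{t^2+4v}-t)/(2v)$. Differentiating three times gives
\begin{equation}\label{Qsc}
Q_{\gamma_v}(t)=t\,(t^2+4v)^{-5/2},
\end{equation}
which also holds for $v=0$.

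For a tuple $\mB=(B_a)$ we write $\|\mB\|_2^2=\sum_a\|B_a\|_2^2$ and $[X,\mB]=(XB_a-B_aX)_a$. Multiplying a block row by a block column shows that
\begin{equation}\label{rowcol}
\Big\|\sum_aX_aB_a\Big\|_2\le\Big\|\sum_aX_aX_a^*\Big\|^{1/2}\|\mB\|_2 .
\end{equation}
The tuples $(XA_a)_a$ and $(A_aX)_a$ have norm at most $\sigma\|X\|_2$. Therefore
\begin{equation}\label{easy}
\|[X,\mA]\|_2\le2\sigma\|X\|_2,\qquad\|\eta(X)\|_2\le\sigma^2\|X\|_2 .
\end{equation}

\subsection{Proof of Theorem \ref{T2}}

Fix $t>0$, write $M=M(t)$ and $Q=Q_{\mu_\mA}(t)$, and define
$$K_a=M^{1/2}A_aM^{1/2},\qquad F(X)=\sum_aK_aXK_a .$$
This rescaling is borrowed from earlier work. The map $F$ is the saturated self-energy operator of the theory of the Dyson equation, taken on the imaginary axis; see Alt, Erd\H os and Kr\"uger \cite{AEK}, whose analysis of edges and cusps involves a quadratic form of the same type as \eqref{sumrule} below. Kargin \cite{Kargin} used the rescaling at $t=0$ to decide when $G$ is regular at the origin and to compute the density there. We do not assume any regularity at the origin.

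The proof has four steps. We express $Q$ through an auxiliary matrix $Y$, and show that few eigenvalues of $Y$ are small or negative. We then show that $M$ is close to a function $Z$ of $Y^2$. Finally we compare $D$ with $Z^{-2}$.

The map $F$ preserves positivity and is self-adjoint for $\langle\cdot,\cdot\rangle$. By \eqref{M},
\begin{equation}\label{FI}
F(I)=I-tM ,
\end{equation}
so $tM\le I$ and $F(I)\le I$. Expanding the squares and using \eqref{FI}, we get for Hermitian $X$
\begin{equation}\label{form}
\langle X,(1\pm F)X\rangle=t\tr(MX^2)+\frac12\sum_a\|XK_a\pm K_aX\|_2^2 .
\end{equation}
Thus the spectrum of $F$ lies in $(-1,1)$. We put
$$\calE(X)=\langle X,(1-F)X\rangle,\qquad Y=(1+F)^{-1}M .$$
The matrix $Y$ is Hermitian, but it need not be positive. For Hermitian $X$,
\begin{equation}\label{Ebounds}
\|(1-F)X\|_2^2\le2\calE(X),\qquad\|[X,\mK]\|_2^2\le2\calE(X).
\end{equation}

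\begin{lem}\label{L1}
We have
\begin{equation}\label{sumrule}
Q=\big\langle Y^2,(1-F)(1+F)^{-1}Y^2\big\rangle .
\end{equation}
Consequently $\calE(Y^2)\le2Q$, $\|(1-F)Y^2\|_2^2\le Q$ and $\|(1-F^2)Y^2\|_2^2\le4Q$.
\end{lem}

\begin{proof}
Write $X(s)=M^{-1/2}M(t+s)M^{-1/2}=I+sX_1+s^2X_2+s^3X_3+\cdots$. By \eqref{M}, $X(s)^{-1}=(t+s)M+F(X(s))$. Comparing coefficients gives
\begin{gather*}
(1+F)X_1=-M,\qquad(1+F)X_2=X_1^2,\\
(1+F)X_3=X_1X_2+X_2X_1-X_1^3 .
\end{gather*}
So $X_1=-Y$ and $X_2=(1+F)^{-1}Y^2$. The coefficient of $s^3$ in $\tr M(t+s)=\langle M,X(s)\rangle$ is $-Q$, by \eqref{M}. Hence
$$Q=-\langle Y,(1+F)X_3\rangle=2\langle Y^2,(1+F)^{-1}Y^2\rangle-\langle Y^2,Y^2\rangle,$$
which is \eqref{sumrule}. For $|\lambda|<1$, the numbers $1-\lambda$, $(1-\lambda)^2$ and $(1-\lambda^2)^2$ are at most $2$, $1$ and $4$ times $\frac{1-\lambda}{1+\lambda}$, respectively. This gives the three bounds.
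\end{proof}

Both sides of the inequality in Theorem \ref{T2} are multiplied by $c^6$ when $(\mA,t)$ is replaced by $(c\mA,ct)$. For the rest of this subsection we therefore assume that
$$\sigma+t=1 .$$
The sign $\lesssim$ denotes an inequality up to an absolute constant. Let $\Pi$ be the spectral projection of $Y$ for the interval $(-\infty,\frac14]$.

\begin{lem}\label{L2}
$\tr\Pi\lesssim Q$.
\end{lem}

\begin{proof}
Let $u$ be a unit eigenvector of $Y$ with eigenvalue $y$. Put $\omega(X)=u^*Xu$, $\kappa=\omega(M)>0$ and $w=M^{1/2}u$. By \eqref{FI} and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\begin{aligned}
1-t\kappa&=\sum_a(A_aw)^*MA_aw\\
&\le\Big(\sum_a|A_aw|^2\Big)^{1/2}\Big(\sum_a|MA_aw|^2\Big)^{1/2}\le\sigma\sqrt{\kappa\,\omega(F(M))}.
\end{aligned}
\end{equation}
Define
$$e=\max\big\{0,\ \omega((F-1)Y^2),\ \omega((F^2-1)Y^2)\big\},\qquad r=\sqrt{y^2+e}.$$
The functionals $\omega\circ F$ and $\omega\circ F^2$ are positive and have mass at most one. So $\omega(F^j(Y))^2\le\omega(F^j(Y^2))\le r^2$ for $j=1,2$. Since $M=Y+F(Y)$, it follows that
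$$0<\kappa\le y+r\le2r,\qquad\omega(F(M))\le2r .$$
Now \eqref{CS} gives $1\le(t+\sigma)\sqrt{2r(r+y)}$, that is,
$$2r(r+y)\ge1 .$$
If $y\le0$, then $2e=2(r-y)(r+y)\ge1$. If $0<y\le\frac14$, then $4r^2\ge1$ and so $e\ge\frac3{16}$. Thus $e\ge\frac3{16}$ whenever $y\le\frac14$. Summing $e^2$ over an orthonormal eigenbasis of $Y$ and using Lemma \ref{L1}, we obtain
$$\Big(\frac3{16}\Big)^2\tr\Pi\le\|(1-F)Y^2\|_2^2+\|(1-F^2)Y^2\|_2^2\le5Q .$$
\end{proof}

Define $Z=\max(2|Y|,\frac12)$ by functional calculus. Note that $\|Z^{-1}\|\le2$.

\begin{lem}\label{L3}
We have $\calE(Z)+\calE(Z^{-1})+\calE(Z^{-2})\lesssim Q$ and
$$\|Z^{-1/2}MZ^{-1/2}-I\|_2^2\lesssim Q .$$
\end{lem}

\begin{proof}
We work in an orthonormal eigenbasis of $Y$. The numbers $f_{ij}=\sum_a|(K_a)_{ij}|^2$ are symmetric in $i,j$, and $\sum_jf_{ij}\le1$. For a real diagonal matrix $X=\diag(x_i)$, Equation \eqref{form} reads
\begin{equation}\label{dirichlet}
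\calE(X)=\frac tk\sum_iM_{ii}x_i^2+\frac1{2k}\sum_{i,j}f_{ij}(x_i-x_j)^2 .
\end{equation}
If $\phi$ is a real $L$-Lipschitz function on $[0,\infty)$, this gives
$$\calE(\phi(Y^2))\le2L^2\calE(Y^2)+2\phi(0)^2\,t\tr M .$$
Since $I\le\Pi+256Y^4$ and $tM\le I$, we have $t\tr M\le\tr\Pi+256\,\calE(Y^2)\lesssim Q$. The matrices $Z$, $Z^{-1}$ and $Z^{-2}$ are fixed Lipschitz functions of $Y^2$, so the first claim follows.

For the second claim put
$$N=\tfrac12I-YZ^{-1},\qquad\Psi(X)=Z^{-1/2}F(Z^{1/2}XZ^{1/2})Z^{-1/2}.$$
Then $0\le N\le\Pi$, and $\Psi$ preserves positivity. From $M=Y+F(Y)$ we get
\begin{equation}\label{three}
Z^{-1/2}MZ^{-1/2}-I=\tfrac12(\Psi(I)-I)-N-\Psi(N).
\end{equation}
Here $\|N\|_2^2\le\tr\Pi\lesssim Q$, and $\|\Psi(I)-I\|_2^2\le4\|(1-F)Z\|_2^2\lesssim Q$ by \eqref{Ebounds}.

It remains to bound $\Psi(N)$. The eigenvalues $z_i\ge\frac12$ of $Z$ satisfy $z_i/z_j\le1+2|z_i-z_j|\le2+(z_i-z_j)^2$. Hence, by \eqref{dirichlet},
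$$\tr\Psi(N)=\frac1k\sum_{i,j}f_{ij}N_{ii}\frac{z_i}{z_j}\le2\tr\Pi+2\calE(Z)\lesssim Q .$$
Since $0\le\Psi(N)\le\Psi(I)$,
$$\|\Psi(N)\|_2^2\le\tr(\Psi(N)\Psi(I))\le\tr\Psi(N)+\|\Psi(N)\|_2\|\Psi(I)-I\|_2 .$$
Therefore $\|\Psi(N)\|_2^2\le2\tr\Psi(N)+\|\Psi(I)-I\|_2^2\lesssim Q$, and \eqref{three} gives the claim.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T2}]
Take the polar decomposition $Z^{-1/2}M^{1/2}=RU$, with $R$ positive definite and $U$ unitary. By Lemma \ref{L3}, $\|R^2-I\|_2^2\lesssim Q$. Put
$$A_a'=UA_aU^*,\qquad D'=UDU^*,\qquad B_a=RA_a'R=Z^{-1/2}K_aZ^{-1/2}.$$
We must bound $\Delta(\mA)=\|[D',\mA']\|_2^2$.

Work in an eigenbasis of $R$, with eigenvalues $r_i$. The product $r_ir_j$ lies between $r_i^2$ and $r_j^2$, so $(r_ir_j-1)^2\le(r_i^2-1)^2+(r_j^2-1)^2$. Also $\sum_{a,j}|(A'_a)_{ij}|^2=D'_{ii}\le1$. Hence
\begin{equation}\label{BA}
\|\mB-\mA'\|_2^2=\frac1k\sum_{a,i,j}|(A_a')_{ij}|^2(r_ir_j-1)^2\le2\|R^2-I\|_2^2\lesssim Q .
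\end{equation}

The matrix $D''=\sum_aB_a^2=Z^{-1/2}F(Z^{-1})Z^{-1/2}$ satisfies $\|D''\|\le4$ and
$$\|D''-Z^{-2}\|_2\le2\|(1-F)Z^{-1}\|_2 .$$
Moreover $D''-D'=\sum_aB_a(B_a-A_a')+\sum_a(B_a-A_a')A_a'$. Applying \eqref{rowcol} to the first sum and to the adjoint of the second gives $\|D''-D'\|_2\le3\|\mB-\mA'\|_2$. By \eqref{Ebounds}, \eqref{BA} and Lemma \ref{L3},
\begin{equation}\label{DZ}
\|D'-Z^{-2}\|_2^2\lesssim Q .
\end{equation}
Finally,
$$[D',A_a']=[D'-Z^{-2},A_a']+[Z^{-2},A_a'-B_a]+Z^{-1/2}[Z^{-2},K_a]Z^{-1/2},$$
so that, by \eqref{easy},
$$\|[D',\mA']\|_2\le2\|D'-Z^{-2}\|_2+8\|\mB-\mA'\|_2+2\|[Z^{-2},\mK]\|_2 .$$
The first two terms are $\lesssim\sqrt Q$ by \eqref{DZ} and \eqref{BA}. So is the third, by \eqref{Ebounds} and Lemma \ref{L3}.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T3}}

\begin{lem}\label{L4}
If $\nu$ is thin, then $Q_{\Gamma_\nu}(t)\to0$ as $t\downarrow0$.
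\end{lem}

\begin{proof}
Integrate \eqref{Qsc} by parts against $\nu$ and substitute $v=t^2w$. This gives
$$Q_{\Gamma_\nu}(t)=10\int_0^\infty\frac{\nu([0,t^2w])}{(t^2w)^2}\,\frac{w^2\,dw}{(1+4w)^{7/2}} .$$
The first factor is bounded and tends to zero for every $w$. The second is integrable, so dominated convergence applies.
\end{proof}

\begin{lem}\label{L5}
If $\sigma\le\sigma_0$, then $\|W_s-C_sD^s\|_2\le c(s,\sigma_0)\sqrt{\Delta(\mA)}$ for every $s\ge0$. In particular, $\Delta(\mA)=0$ implies $\mu_\mA=\Gamma_{\mu_D}$.
\end{lem}

\begin{proof}
We have $\eta(D^j)-D^{j+1}=\sum_aA_a[D^j,A_a]$. For $j\ge1$, \eqref{rowcol} and the Leibniz rule bound its norm $\|\cdot\|_2$ by $j\sigma^{2j-1}\sqrt{\Delta(\mA)}$; for $j=0$ it vanishes. We argue by induction on $s$. In each term of \eqref{rec}, replace successively $W_j$ by $C_jD^j$, then $\eta(D^j)$ by $D^{j+1}$, and then $W_{s-1-j}$ by $C_{s-1-j}D^{s-1-j}$. By \eqref{easy} and $\|W_j\|\le C_j\sigma^{2j}$, each replacement costs at most a constant times $\sqrt{\Delta(\mA)}$. The result is $\sum_jC_jC_{s-1-j}D^s=C_sD^s$. For the last assertion, note that $C_s\tr D^s$ is the $2s$-th moment of $\Gamma_{\mu_D}$.
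\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma \ref{L4}. Assume (iii). Theorem \ref{T2} gives $\Delta(\mA)=0$, so $\mu_\mA=\Gamma_{\mu_D}$ by Lemma \ref{L5}. If $D$ were singular, \eqref{Qsc} would give $Q_{\mu_\mA}(t)\ge1/(kt^4)$. So (iv) holds. Lemma \ref{L5} also shows that (iv) implies (i). Lastly, the $2s$-th moment of $\Gamma_\nu$ is $C_s\int v^s\nu(dv)$, so a compactly supported $\Gamma_\nu$ determines $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\sigma_0^2=\sup_n\|D_n\|$. If $\Delta(\mA_n)\to0$ and $\mu_{D_n}\weak\nu'$, then $\mu_{\mA_n}\weak\Gamma_{\nu'}$ by Lemma \ref{L5} and the method of moments. This holds for any $\nu'$, thin or not.

Conversely, let $\mu_{\mA_n}\weak\Gamma_\nu$. For fixed $t>0$ the function $(t+ix)^{-4}$ is bounded and continuous, so Theorem \ref{T2} gives
$$\limsup_{n\to\infty}\Delta(\mA_n)\le C(\sigma_0+t)^{10}Q_{\Gamma_\nu}(t).$$
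Letting $t\downarrow0$ and using Lemma \ref{L4}, we get $\Delta(\mA_n)\to0$. By the first paragraph, every subsequential limit $\nu'$ of $\mu_{D_n}$ satisfies $\Gamma_{\nu'}=\Gamma_\nu$, and hence $\nu'=\nu$.
\end{proof}

\subsection{Proof of Proposition \ref{sharp}}

We first give examples in which zero blocks are allowed. Let $H$ be a finite graph, possibly with loops. Let $S_H$ be the symmetric matrix that has free standard semicircular entries on the edges of $H$ and zeros elsewhere, and let $\mu_H$ be its law. By \eqref{rec} the matrix $G$ is diagonal, and \eqref{dyson} becomes $1/G_i=z-\sum_{j\sim i}G_j$. The variance matrix is the diagonal matrix of degrees, a loop counting once. So the defect is positive as soon as some edge joins vertices of different degrees.

\begin{lem}\label{L6}
Let $H$ be the triangle on $\{1,2,3\}$ with loops at $1$ and $2$. Then $\mu_H=\Gamma_\nu$ with $\nu([0,\eps])=O(\eps^2)$.
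\end{lem}

\begin{proof}
By symmetry $G_1=G_2$. Put $\zeta=1/G_3=z-2G_1$, so that $\im\zeta>0$. Then $1/G_1=\zeta-1/\zeta$, and
$$z=\frac{\zeta(\zeta^2+1)}{\zeta^2-1},\qquad3\tr G=z-\zeta+\frac1\zeta .$$
Thus $\zeta^3-z\zeta^2+\zeta+z=0$, and $\zeta$ extends continuously to real $z=x$. The map $r\mapsto r(r^2+1)/(r^2-1)$ is a bijection from $(-1,1)$ to $\mathbb R$ with negative derivative. So the cubic has exactly one root $r\in(-1,1)$. This root moves into the lower half-plane when $x$ moves into the upper one, so it is not $\zeta$. Put $s=r^2$. The other two roots have sum $-2r/(1-s)$ and product $(1+s)/(1-s)$. They are nonzero, and they are non-real exactly when $1-s-s^2>0$. By Stieltjes inversion, $\mu_H$ has the density
$$\rho(x)=\frac{(1+|\zeta|^{-2})\im\zeta}{3\pi}=\frac2{3\pi}\frac{\sqrt{(1-s-s^2)_+}}{1-s^2},\qquad x^2=\frac{s(1+s)^2}{(1-s)^2}.$$
With $\varphi=(1+\sqrt5)/2$ we have
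$$1-s-s^2=(\varphi^{-1}-s)(s+\varphi),\qquad\varphi^5-x^2=\frac{(\varphi^{-1}-s)(\varphi^3-s)^2}{(1-s)^2}.$$
So, with $u=\varphi^5-x^2$, the density vanishes for $u\le0$, while for $u\ge0$
$$\rho(x)=\sqrt u\,\psi(s),\qquad\psi(s)=\frac2{3\pi}\frac{\sqrt{s+\varphi}}{(1+s)(\varphi^3-s)} .$$
On $[0,\varphi^{-1}]$,
$$(\log\psi)''=-\frac1{2(s+\varphi)^2}+\frac1{(1+s)^2}+\frac1{(\varphi^3-s)^2}>0,$$
and $(\log\psi)'(\varphi^{-1})=1-\sqrt5/2<0$. Thus $\psi$ is convex and decreasing. As $x^2$ is a power series in $s$ with positive coefficients, $s$ is a smooth concave increasing function of $x^2$. Hence $\psi(s)=L(u)$, where $L$ is smooth, positive, increasing and convex on $[0,\varphi^5]$.

For every $L$ of class $C^2$ we have Abel's formula
\begin{gather*}
\sqrt u\,L(u)=L(0)\sqrt u+\int_0^u\sqrt{u-a}\;w(a)\,da,\\
w(a)=\frac2\pi\int_0^1\sqrt{\frac\theta{1-\theta}}\,\big(2\theta L'(a\theta)+a\theta^2L''(a\theta)\big)\,d\theta .
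\end{gather*}
Indeed, for $L=u^j$ with $j\ge1$ it is the identity $\frac2\pi j(j+1)\mathrm B(j+\frac32,\frac12)\mathrm B(\frac32,j)=1$ for the beta function, and polynomials are dense in $C^2$. In our case $w$ is bounded and nonnegative. Substituting $a=\varphi^5-4v$, we find that $\mu_H=\Gamma_\nu$ with
$$\nu(dv)=\frac{\pi\varphi^5}2L(0)\,\delta_{\varphi^5/4}(dv)+8\pi v\,w(\varphi^5-4v)\,\mathbf 1_{[0,\varphi^5/4]}(v)\,dv .$$
The density of $\nu$ near zero is $O(v)$.
\end{proof}

The next lemma reflects the classical rook equivalence of the Ferrers boards $(3,1)$ and $(2,2)$. It is an instance of the isospectrality of Young diagrams studied in \cite{Hear}; see also \cite{BisiCunden}. We include a direct check.

\begin{lem}\label{L7}
Let $H'$ be the tree with edges $12$, $23$, $34$, $35$. Then $\mu_{H'}=\frac15\delta_0+\frac45\gamma_2$.
\end{lem}

\begin{proof}
Let $u=\int(t+ix)^{-1}\gamma_2(dx)$, so that $u(t+2u)=1$, or equivalently $1+tu=2u(t+u)$. The positive numbers
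$$M_1=\frac1{t+u},\qquad M_2=u,\qquad M_3=\frac{tu}{t+u},\qquad M_4=M_5=\frac{u(t+u)}t$$
satisfy $1/M_i=t+\sum_{j\sim i}M_j$. So they form the solution of \eqref{M}, and their sum is $4u+1/t$.
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{sharp}]
We now remove the zero blocks. Let $J$ be a finite set and $V=\bZ_2^d$. Color every unordered pair $\{i,j\}$ in $J$, including $i=j$, by a nontrivial character $\chi_{ij}$ of $V$. Consider the block-structure on $J\times V$ whose letter at position $((i,g),(j,g'))$ is $(\{i,j\},\chi_{ij}(g+g'))$. Let $\fs_\pm$ be the two variables attached to $\{i,j\}$, and let $P_\chi$ be the projection of $\mathbb C^V$ onto the character $\chi$. The $(i,j)$ block of $S$ is
$$\frac{|V|}{\sqrt2}\Big(P_1\otimes\frac{\fs_++\fs_-}{\sqrt2}+P_{\chi_{ij}}\otimes\frac{\fs_+-\fs_-}{\sqrt2}\Big).$$
An orthogonal transformation of a free standard semicircular family is again such a family, and it changes neither $D$ nor $\Delta$. So, in the basis of characters, $S=\frac{|V|}{\sqrt2}\bigoplus_\chi S_{H_\chi}$. Here $H_\chi$ is the graph of color $\chi$ for $\chi\ne1$. The graph $H_1$ is complete with all loops, and its law is $\gamma_{|J|}$.

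(a) Take $d=2$ and $J=\bZ_3\times\bZ_8$, and label the three colors by $\bZ_3$. Let the color of $\{(a,x),(b,y)\}$ depend only on $\{a,b\}$ and $x+y$, as follows. If $a=b$, each of the two colors other than $a$ is used for four values of $x+y$. If $a\ne b$, the colors $a$ and $b$ are used for three values each, and the third color for two.

Let $J_c=\{c\}\times\bZ_8$. In the graph of color $c$, every vertex has six neighbors outside $J_c$. A vertex outside $J_c$ has three neighbors in $J_c$, and a vertex of $J_c$ has none. These are three times the corresponding numbers for the set $\{3\}$ in the graph $H$ of Lemma \ref{L6}, and $J_c$ holds one third of the vertices. By \eqref{rec}, the law of each color is $\mu_H$ dilated by $\sqrt3$. This proves (a), with $k=96$.

(b) Take $d=4$ and $J=\{1,\dots,5\}$. Give one color to the four edges of $H'$, and eleven other distinct colors to the remaining pairs. A graph with at most one edge has a mixture of $\delta_0$ and $\gamma_1$ as its law. So Lemma \ref{L7} proves (b), with $k=80$.

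In both cases some $H_\chi$ has an edge joining vertices of different degrees, so the defect is positive.
\end{proof}

\subsection{Proof of Corollaries \ref{dep} and \ref{stat}}

The passage from finitely dependent matrices to semicircular elements is a standard moment argument; compare Anderson and Zeitouni \cite{AZ}. We give it in the form that we need.

\begin{proof}[Proof of Corollary \ref{dep}]
Write $\mX_n=\sum_a\xi_aA_a$ with real orthonormal random variables $\xi_a$ and real symmetric matrices $A_a$. Call this tuple $\mA_n$. Its map $\eta$ is $X\mapsto E(\mX_nX\mX_n)$, whatever the choice of the $\xi_a$. Its variance matrix is $D_n$, and $\Delta(\mA_n)=E\|[D_n,\mX_n]\|_2^2$. The entries $(D_n)_{ij}=\frac1n\sum_lE(X_{il}X_{lj})$ are uniformly bounded and vanish for $|i-j|>2m$, so $\sup_n\|D_n\|<\infty$. By Theorem \ref{T3}, it suffices to show that the difference of the Cauchy transforms of $E\mu_{\mX_n}$ and $\mu_{\mA_n}$ tends to zero at every $z$ with $\im z>0$.

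Truncating the entries at a large constant and centering them gives an $m$-dependent matrix $\mX_n'$ with $E\|\mX_n-\mX'_n\|_2^2\le\eps^2$ for all $n$. Expand both matrices in one orthonormal system. The corresponding semicircular elements are then also at $L^2$-distance at most $\eps$. By the resolvent identity, both Cauchy transforms change by at most $\eps/(\im z)^2$. So we may assume that the entries are uniformly bounded. As the $\mu_{\mA_n}$ are supported in a fixed compact set, it is enough to compare moments.

Expand
$$E\tr\mX_n^s=n^{-1-s/2}\sum_{i_1,\dots,i_s}E(X_{i_1i_2}\cdots X_{i_si_1})$$
in classical cumulants, indexed by the partitions $\pi$ of the $s$ steps. A term vanishes unless each block of $\pi$ has at least two steps, and the steps in each block lie within distance $sm$ of each other, up to reversal. Fix $\pi$ and the reversals, and glue together the edges of the $s$-cycle in each block accordingly. The result is a connected multigraph with $|\pi|\le s/2$ edges and $p\le|\pi|+1$ vertices. Glued indices differ by $O(1)$, so the contribution is $O(n^{p-1-s/2})$. It tends to zero unless $p=s/2+1$. In that case the multigraph is a tree whose edges are each traversed twice, so $\pi$ is a non-crossing pairing. Finally, the full contribution of the non-crossing pairings is exactly the $s$-th moment of $\mu_{\mA_n}$, by the free Wick formula.
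\end{proof}

\begin{proof}[Proof of Corollary \ref{stat}]
Let $c(p,q)=E(X_{ij}X_{i+p,j+q})$, both positions being in the upper triangle. This function is finitely supported and positive definite on $\bZ^2$. So
$$c(p,q)=\int_{[0,2\pi]^2}e^{i(p\alpha+q\beta)}f(\alpha,\beta)\,d\alpha\,d\beta$$
for a trigonometric polynomial $f\ge0$. Since $\nu\ne\delta_0$, the polynomial $f$ is not zero, and hence $f>0$ almost everywhere. Put
$$c_x(p)=(1-x)\,c(p,0)+x\,c(0,p),\qquad d_x(\alpha)=\sum_pc_x(p)e^{ip\alpha}.$$
Splitting the sum over $l$ at the diagonal shows that $(D_n)_{j,j+p}=c_{j/n}(p)+O(1/n)$. Also
$$\sqrt n\,[D_n,\mX_n]_{jl}=\sum_p(D_n)_{j,j+p}X_{j+p,l}-\sum_q(D_n)_{l,l+q}X_{j,l+q}.$$
We take variances, discard the $O(n)$ positions near the diagonal or the boundary, and pass to the limit in the Riemann sums. This gives
$$\lim_{n\to\infty}E\|[D_n,\mX_n]\|_2^2=2\int_{0<x<y<1}\int_{[0,2\pi]^2}|d_x(\alpha)-d_y(\beta)|^2f(\alpha,\beta)\,d\alpha\,d\beta\,dx\,dy .$$
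By Corollary \ref{dep} the limit is zero. So $d_x(\alpha)=d_y(\beta)$ for all $x<y$ and all $\alpha,\beta$, which forces $c(p,0)=c(0,p)=0$ for $p\ne0$. Then $\|D_n-c(0,0)I\|\to0$, and Corollary \ref{dep} gives $\nu=\delta_{c(0,0)}$.
\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item Oraby observed the component $\gamma_2$ in a simulation of the $3\times3$ Toeplitz structure. For the $k\times k$ Toeplitz structure $B_{ij}=|i-j|$, Equation \eqref{coincide} gives
$$D_{ij}=(k-1)\delta_{ij}+\mathbf 1_{\{i-j\text{ is even}\}}.$$
When $k$ is odd, $D$ equals $k-1$ on the vectors with $v_{k+1-i}=-v_i$, and these form a subspace invariant under every $A_a$. So the law contains $\gamma_{k-1}$ with weight $\frac{k-1}{2k}$. However, for no $k\ge3$ is the whole law a finite mixture of centered semicircle laws of positive variances. For $k=3$ the row sums of $D$ are unequal, so $D$ does not commute with $\sum_aA_a$. For $k\ge4$, $D$ does not preserve the range of $A_{k-1}$, which is spanned by the first and last coordinate vectors.

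\item By Lemma \ref{L1}, the inequality $Q_\mu(t)\ge0$ holds for all $t>0$ whenever $\mu$ is a weak limit of laws $\mu_\mA$. It is a linear constraint that every block-structure obeys. Theorem \ref{T1} describes the structures for which it becomes an equality as $t\downarrow0$.

\item Proposition \ref{sharp}(b) shows that new examples appear when an atom at zero is allowed. We have not classified the structures whose law is a finite mixture of $\delta_0$ and semicircle laws, and we have not tried to find the best constant in Theorem \ref{T2}.
\end{enumerate}

\end{document}
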